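# The memory needed for approximate marginal inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ observations come from an unknown mixture of very many "causes", with a Dirichlet prior on the mixture. If we read the causes one after the other, how much must we remember to find the probability of the observations, or the posterior mean of the mixture? Maennel showed that an exact computation in one pass needs $2^n-1$ real numbers. We determine how much of this remains when a relative error $\epsilon$ is allowed.

Let all Dirichlet parameters be at least $a$. For fixed $\epsilon$ and $2^{-n/100}\le a\le1$ the answer is $\Theta(n^2/a)$, up to the word length. For smaller $a$ we find it up to polynomial factors: it grows like $1/a$ until $1/a=e^{n/e}$, then more slowly, and reaches $2^n$ at $1/a=(3\sqrt3/2)^n$.

For $a\ge2^{-n/100}$ we also find the dependence on $\epsilon$ and on the number of passes. A second pass doubles the number of correct digits, while polynomially many further passes save only a polynomial factor of memory. For the uniform prior, memory $2^{n-o(n)}$ is needed only from about $n^2/2$ binary digits on. All lower bounds are unconditional and hold for randomized algorithms.

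## 1 Problem description

Let $Z$ be a set of $m$ "causes" and $W$ a set of $n$ "observations", where repeated events count as different elements. Cause $z$ produces $w$ with a known probability $\beta(w|z)$. The mixture $\theta$ of the causes has the prior $Dir(\alpha)$. Marginal inference in Latent Dirichlet Allocation [1] asks for

$$p=\mathbb E_{\theta\sim Dir(\alpha)}\Big[\prod_{w\in W}\sum_{z\in Z}\beta(w|z)\,\theta_z\Big]$$

and, if $p>0$, for the Bayesian estimate $\mathbb E[\theta_z\,|\,W]$.

Maennel [2] studied the case of few observations and many causes. His algorithm goes through the causes once and updates one number for each nonempty subset of $W$. He also proved, by a dimension argument, that no exact one-pass algorithm built from Lipschitz functions and case distinctions can keep fewer real numbers.

However, a set of dimension $2^n-1$ can be very thin in most directions, so this says nothing about the first ten or hundred digits of $p$. Our question is: How much memory does a given number of digits cost, and does it help to read the causes again?

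We use the following model. The input is a list of $m$ records, each containing $\alpha_z$ and the $n$ numbers $\beta(w|z)$. We assume $\alpha_z\ge a$, where $a\le1$ is for convenience a power of 2. Input numbers have at most $b$ binary digits before and after the point, and a *word* has $B=b+\lceil\log_2(mn)\rceil$ bits. An algorithm reads the list from start to end, in one or more passes. It has *error* $\epsilon\le1/2$ if, on every input, its output is within a factor $1\pm\epsilon$ of the true value with probability at least $2/3$.

Our upper bounds include the working space. Our lower bounds count only the bits carried from one record to the next. They hold for all sufficiently large $n$, and already for constant $\alpha_z=a$ and $B=O(n^2+\log(1/a))$. We do not restrict the running time.

## 2 Our contributions

The answers involve two explicit functions:

$$\Psi(a)=\max_{1\le k\le n}\ \min_{1\le r\le k}\ a^{1/r-1}\binom{n}{\lceil k/r\rceil}\Big/\binom{k}{\lceil k/r\rceil},$$

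$$\Phi(\epsilon)=\max_{1\le k\le n/2}\ \min\Big\{\binom nk,\ a^{-1}\epsilon^{-1/k}\Big\}.$$

| Error | Prior | Passes | Memory | Tight up to | Theorem |
|---|---|---|---|---|---|
| fixed | $a\ge2^{-n/100}$ | 1 | $n\cdot\min\{m,\,n/a\}$ | $O(B)$ | 1 |
| fixed | any $a$ | 1 | $\Psi(a)$ | $(nB)^{O(1)}$ | 2 |
| any $\epsilon$ | $a\ge2^{-n/100}$ | 1 | $\Phi(\epsilon)$ | $n^{O(1)}B$ | 3 |
| any $\epsilon$ | $a\ge2^{-n/100}$ | $\ell\ge2$ | $\Phi(\sqrt\epsilon)$ | $\ell\,n^{O(1)}B$ | 3 |

The same table holds for the Bayesian estimate (Theorems 1', 2', 3').

**On the side of algorithms**, the exponential memory disappears unless $a$ or $\epsilon$ is extremely small. This needs no assumption on $\beta$. For example, with $\alpha_z=0.1$ and an error of one percent, $O(n^2)$ words suffice for any number of causes.

**On the side of lower bounds**, for constant $\alpha_z=a\ge2^{-n/100}$ the matrix $\beta$ cannot be compressed by more than a factor $O(B)$ as long as the total prior weight $|\alpha|=\sum_z\alpha_z$ is at most $n$. At high precision, we extend the exponential bound of [2] to randomized algorithms working with bits and making many passes.

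## 3 Related work

The closest results are Theorems 1, 1', 2 and 2' of [2], described above. The partition formula used there also occurs for Dirichlet processes in [3]. Sontag and Roy [4] study the running time of approximate inference. Lee [5] gives estimators of $p$ with small variance for fixed causes and $n\to\infty$. Neither considers memory.

Streaming methods for topic models, such as [6], read a stream of documents and keep the topics in memory. In [7] the topic counts are sketched, and the resulting Markov chains are shown to have the right equilibrium as the sketches grow. We know of no earlier bounds on the memory needed for a given relative error in $p$.

For a 0-1 matrix $\beta$ and constant $\alpha$, the numbers stored in [2] are essentially itemset frequencies. Sketches for these with *additive* error are studied in [8]. We take from there the idea of records that consist of an identifier and a payload. In our setting the identifier has to be recognized through a posterior distribution, in which mixtures of other causes can imitate it.

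Several other tools are borrowed. Keeping a few special summands and matching low moments of the rest is familiar from covers of Poisson binomial and multinomial distributions [9, 10]. Section 7 uses sensitivities [11] and "merge and reduce" [12]. The lower bounds are reductions from communication complexity [13, 14], and appendix F uses a triangular system similar to the one in the dimension argument of [2].

## 4 Generating functions

We recall the formulas of [2] (Corollary 2 and Lemmas 3, 4, 6 there). Let $g_z\sim\Gamma(\alpha_z,1)$ be independent, and put

$$Y_w=\sum_z\beta(w|z)g_z,\qquad \tilde p(I)=\mathbb E\prod_{w\in I}Y_w\quad(I\subseteq W).$$

Then $p=\tilde p(W)/(|\alpha|)_n$, where $(x)_j=x(x+1)\cdots(x+j-1)$. So it is enough to treat $\tilde p(W)$. Write $\beta_J(z)=\prod_{w\in J}\beta(w|z)$, and for $J\ne\emptyset$ put

$$c_J(z)=(|J|-1)!\,\alpha_z\beta_J(z),\qquad c_J=\sum_zc_J(z),\qquad C=\sum_{J\neq\emptyset}c_JX^J.$$

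Modulo the squares of the variables $X_w$ we have

$$\sum_I\tilde p(I)X^I=\prod_z\Big(1-\sum_w\beta(w|z)X_w\Big)^{-\alpha_z}=e^{C},\qquad \tilde p(I)=\sum_{\pi\in Part(I)}\prod_{J\in\pi}c_J.\tag{1}$$

The last sum runs over the partitions of $I$. It can be evaluated in polynomial space by listing them one at a time.

If $\alpha+e_z$ denotes $\alpha$ with $\alpha_z$ increased by 1, then

$$\frac1{\alpha_z}\mathbb E\Big[g_z\prod_{w\in I}Y_w\Big]=\tilde p_{\alpha+e_z}(I)=\sum_{J\subseteq I}|J|!\,\beta_J(z)\,\tilde p(I\setminus J),\tag{2}$$

$$\mathbb E[\theta_z\,|\,W]=\frac{\alpha_z}{|\alpha|+n}\cdot\frac{\tilde p_{\alpha+e_z}(W)}{\tilde p(W)}.\tag{3}$$

Finally, $T=\sum_zg_z$ is independent of $\theta=g/T$. This gives $\mathbb E[T\prod_IY_w]=(|\alpha|+|I|)\,\tilde p(I)$. So if $L$ is disjoint from $I$ and $\beta(w|\cdot)\le1$ for $w\in L$, then

$$\tilde p(I\cup L)\le(|\alpha|+|I|)_{|L|}\;\tilde p(I).\tag{4}$$

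## 5 Heavy and light causes

Let $\mu_w=\sum_z\alpha_z\beta(w|z)$. If some $\mu_w$ is 0 then $p=0$, so our algorithms may assume that this does not happen. Define

$$s_z=\sum_w\beta(w|z)/\mu_w.$$

Given a threshold $\tau\le1/2$, call $z$ *heavy* if $s_z>\tau$ and *light* otherwise.

**Lemma 1.** *One pass finds all heavy causes, while keeping at most $n/(a\tau)$ records between steps.*

Proof: Compute $s_z$ with the current partial sums in place of $\mu_w$, taking $0/0=0$, and drop a record as soon as $s_z\le\tau$. At any time the causes read so far satisfy $\sum\alpha_zs_z\le n$, which bounds the number kept. Since $s_z$ can only decrease, no heavy cause is dropped. ∎

Multiplying a row $\beta(w|\cdot)$ by a constant multiplies $\tilde p(I)$ by that constant if $w\in I$, and does the same to our estimates. In the analysis we can therefore use *normalized units*, in which all $\mu_w=c_{\{w\}}=1$. Then

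$$\tilde p(I)\le\tilde p(I')\ \text{ for }I\subseteq I',\qquad \sum_{|J|=j}j!\,\beta_J(z)\le s_z^j,\qquad\sum_z\alpha_zs_z=n.\tag{5}$$

The first inequality follows from (1) by adding singletons to a partition.

For the lower bounds we use one very heavy cause, which "explains away" any chosen observations. It forces a one-pass algorithm to be ready for every $\tilde p(I)$.

**Lemma 2.** *Let $I\subseteq W$, $j=n-|I|$, $0<\eta\le1$, and $\beta(w|\cdot)\le1$ for $w\notin I$. Append a cause with parameter $a$, with $\beta=0$ on $I$ and $\beta=R\ge2n(|\alpha|+n)/(a\eta)$ outside $I$. Then the new value of $\tilde p(W)$ lies between $(a)_jR^j\tilde p(I)$ and $1+\eta$ times this number.*

Proof: The new value is $\sum_{L\subseteq W\setminus I}(a)_{j-|L|}R^{j-|L|}\tilde p(I\cup L)$. By (4), the term for $L$ is at most $\big((|\alpha|+n)/(aR)\big)^{|L|}$ times the term for $\emptyset$. These factors add up to at most $(1+\eta/(2n))^n\le1+\eta$. ∎

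Values $\beta>1$ are harmless, see appendix A.

## 6 Fixed precision

**Theorem 1.**

*a) One pass and $O(n^2/a+n^2/\epsilon^2)$ words suffice to compute $p$ with error $\epsilon$.*

*b) For $a\ge2^{-n/100}$ and $m\ge3$, every one-pass algorithm with error $1/20$ needs $\Omega(n\cdot\min\{m,n/a\})$ bits.*

Proof in appendix B.

Idea: We keep the heavy causes for $\tau=1/2$ and sample the rest of each row of $\beta$. The result is unbiased, since $\tilde p(W)$ is linear in each row. Its variance is small, since a light cause rarely explains many observations. For b), about $n/a$ causes can be given identifiers such that, when one identifier is observed, the posterior concentrates on its owner.

## 7 Very small $\alpha$

If $|\alpha|$ is fixed and the causes are finely subdivided, $1/a$ can be exponential in $n$. Then Theorem 1a is not always optimal.

**Theorem 2.** *Let $a\le1$ be arbitrary.*

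*a) A deterministic one-pass algorithm with $\Psi(a)\cdot(nB/\epsilon)^{O(1)}$ bits finds a subset of the causes, and new parameters for them, which preserve every $\tilde p(I)$ within a factor $1\pm\epsilon$.*

*b) Every one-pass algorithm for $p$ with error $1/20$ needs $\Omega(\Psi(a)/n^3)$ bits.*

Proof in appendix C.

Idea: A cause has to be remembered individually only if, on some set of $k$ observations, it is not negligible compared with all explanations that split this set into $r$ parts. The expression in $\Psi$ bounds the number of such causes, and random $k$-sets attain the bound.

**Corollary 3.** *Let $1/a=\Theta(c^n)$ for a fixed $c>1$.*

- *If $c\le e^{1/e}\approx1.445$, then $\Psi(a)=c^{n+o(n)}$.*
- *If $c>e^{1/e}$, then $\Psi(a)$ is exponentially smaller than $c^n$.*
- *We have $\Psi(a)=2^{n-o(n)}$ if and only if $c\ge3\sqrt3/2\approx2.598$.*

(Proof in appendix D.)

## 8 High precision and several passes

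Sampling is wasteful for small $\epsilon$. Instead, fix $k\ge1$ and store the heavy causes together with the exact $c_J$ for $|J|\le k$. What we lose is

$$h_J=\sum_{z\text{ light}}c_J(z)\quad\text{for }|J|>k.$$

Put $h_J=0$ for $|J|\le k$. From the stored data we can compute

$$P(I)=\sum_{\pi\in Part(I)}\prod_{J\in\pi}(c_J-h_J).$$

**Lemma 4.** *If $n\tau^k\le\delta\le1$, then for all $I\subseteq W$*

$$0\le\tilde p(I)-P(I)\le\delta\,\tilde p(I),$$

$$0\le\tilde p(I)-P(I)-\sum_{J\subseteq I}h_JP(I\setminus J)\le\delta^2\,\tilde p(I).$$

(Proof in appendix E.)

The correction in the second line is a sum over single causes, so a second pass can add it up. One might hope that a third pass gives $\delta^3$. But the next correction involves *pairs* of causes, and the following lemma shows that this is a real obstacle.

**Lemma 5.** *Let $1\le k\le(n-2)/2$, $N=\binom{n-2}k\ge1/a$ and $\delta\le(n^5aN)^{-k}$. Then error $\delta$ in one pass needs $\Omega(N)$ bits, and error $\delta^2$ in $\ell$ passes needs $\Omega(N/\ell)$ bits.*

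(Proof in appendix F. We make $\tilde p(W)$ a bilinear form in two rows of $\beta$ and find the matrix of a Kneser graph inside it.)

We also need to know that more passes do not remove the factor $1/a$.

**Lemma 6.** *If $2^{-n/100}\le a\le n^{-3}$, then approximating $p$ within a factor $2^{n/100}$ in $\ell$ passes needs $\Omega(1/(a\ell))$ bits.*

(Proof in appendix G.)

**Theorem 3.**

*a) There are deterministic algorithms for $p$ with error $\epsilon$ that use $O(n^3\Phi(\epsilon))$ words in one pass, and $O(n^3\Phi(\sqrt\epsilon))$ words in two passes.*

*b) For $a\ge2^{-n/100}$, error $\epsilon$ needs $\Omega(\Phi(\epsilon)/n^9)$ bits in one pass, and $\Omega(\Phi(\sqrt\epsilon)/(\ell n^9))$ bits in $\ell$ passes.*

Proof: Let $\delta=\epsilon$ for one pass and $\delta=\sqrt\epsilon$ otherwise. Write $\Phi=\Phi(\delta)$.

a) Take the smallest $k\in[1,n/2]$ with $\binom nk\ge a^{-1}\delta^{-1/k}$. If there is none, then $\Phi\ge2^n/(n+1)$ and we store all $c_J$, using $O(n)$ words each.

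Otherwise $a^{-1}\delta^{-1/k}\le\Phi$, and $\binom nj\le\Phi$ for $j<k$. So at most $2n\Phi$ sets have $|J|\le k$. Let $\tau$ be a power of 2 between $\delta^{1/k}/(4n)$ and $\delta^{1/k}/(2n)$. Then Lemma 1 keeps at most $4n^2\Phi$ records, and Lemma 4 gives the error. All computations can be done exactly, in the original units.

b) Suppose first that $\Phi\le n^6/a$. The claim follows from Lemma 6 if $a\le n^{-3}$, and is trivial otherwise.

Now let $\Phi>n^6/a$, with the maximum attained at $k^*$. Take the largest $k<k^*$ with $N=\binom{n-2}k\le\Phi/n^5$. Since $\binom{n-2}{k^*-1}\ge\binom n{k^*}/n\ge\Phi/n$, we have $k+1<k^*$. Hence

$$N\ge\binom{n-2}{k+1}\Big/n>\Phi/n^6>1/a,$$

and in particular $k\ge1$. Also $\delta\le(a\Phi)^{-k^*}\le(n^5aN)^{-k}$. So Lemma 5 applies. ∎

Remark: Let $a=1$ and $\epsilon=2^{-L}$, with $L=\omega(\log n)$ and $L=o(n^2)$. Balancing $k\log_2(n/k)$ against $L/k$ gives

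$$\log_2\Phi(\epsilon)=(1+o(1))\sqrt{\tfrac12L\log_2(n^2/L)}.$$

For $\Phi=2^{n-o(n)}$ we need exactly that $k\sim n/2$ and $L/k\ge n-o(n)$. So the full memory of the exact algorithm becomes necessary at about $n^2/2$ digits for one pass, and at about $n^2$ digits for two.

## 9 Bayesian estimate of the mixtures

As in [2], we ask for $\mathbb E[\theta_z\,|\,W]$ where $z$ is the last cause of the list.

**Theorem 1'.** *Both bounds of Theorem 1 hold for the Bayesian estimate.*

**Theorem 2'.** *Both memory bounds of Theorem 2 hold for the Bayesian estimate.*

**Theorem 3'.** *For $\epsilon$ below an absolute constant, Theorem 3 holds for the Bayesian estimate, with $n^{O(1)}$ in place of $n^9$.*

The upper bounds follow from (3). We run the algorithm with error $\epsilon/3$ for both $\alpha$ and $\alpha+e_z$, taking medians of a few copies in the randomized case. The lower bounds are proved in appendix H, by appending a cause that serves as a probe.

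Note that the deterministic one-pass algorithms approximate all $\tilde p(I)$ at once. By (2) and (3), one further pass then outputs the estimates for all $m$ causes with the same memory.

## 10 Conclusions and outlook

In marginal inference, memory exponential in $n$ is needed only for exponentially small prior parameters, or for a number of digits of order $n^2$. At fixed precision and with moderate parameters, about $n/a$ records' worth of memory is necessary and sufficient.

These results concern memory only. Our algorithms still evaluate (1) on the stored data, which is slow. We have not optimized the polynomial factors, and for small $n$ the exact algorithm remains preferable. Two questions are left open: the exact power of $n$ when $\epsilon$ is polynomially small, and a common generalization of $\Psi$ and $\Phi$ for $a<2^{-n/100}$, including several passes.

# Appendices

## A Notations and standard facts

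**Scaling and padding.** Our constructions use arbitrary nonnegative integers or dyadic fractions $\beta(w|z)$. Dividing them all by a large power of 2 turns them into probabilities, the remaining mass going to an unobserved event. We can also add observations that only one new cause produces, or causes with $\beta=0$ on $W$. These operations change $p$ and the Bayesian estimates only by known factors.

**Communication.** Alice holds $x\in\{0,1\}^N$. The following bounds hold for randomized protocols with success probability $2/3$.

- *Index* [13]: If Bob holds $j$ and must find $x_j$ from one message of Alice, that message needs $\Omega(N)$ bits.
- *Disjointness* [14]: If Bob holds $y\in\{0,1\}^N$, deciding whether $x\cdot y=0$ needs $\Omega(N)$ bits, in any number of rounds.

Alice will own the first part of the list and Bob the rest. An algorithm with $S$ bits and $\ell$ passes gives a protocol with $2\ell-1$ messages of $S$ bits.

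**Codes.** There are at least $e^{k/8}$ "code words" in $\{0,1\}^k$ of which any two agree in at most $3k/4$ places. Indeed, choose them greedily. By Hoeffding's inequality each choice excludes at most a fraction $e^{-k/8}$ of all words.

**Kneser matrix** [15]. For $d\ge2k$, let $A$ be indexed by the $k$-subsets of a $d$-set, with $A_{JJ'}=1$ if $J\cap J'=\emptyset$ and 0 otherwise. Its eigenvalues are $(-1)^j\binom{d-k-j}{k-j}$ for $0\le j\le k$. They are nonzero integers, so $\|A^{-1}\|_2\le1$. Their product times $A^{-1}$ is an integer polynomial in $A$, and hence an integer matrix.

## B Proof of Theorem 1

**a) The algorithm.** Let $\tau=1/2$ and $q=\lceil12n/a+48n/\epsilon^2\rceil$. Keep the heavy causes as in Lemma 1. For each $w$ also keep $q$ slots. When $z$ arrives, overwrite each slot independently by $(z,\alpha_z)$, with probability $\alpha_z\beta(w|z)$ divided by the updated partial sum of $\mu_w$. This takes $O(n^2/a+nq)$ words.

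We pass to normalized units. At the end each slot of $w$ holds $z$ with probability $\alpha_z\beta(w|z)$. Let $N_{wz}$ be the number of such slots, and put

$$\hat\beta(w|z)=\begin{cases}\beta(w|z)&z\text{ heavy},\\ N_{wz}/(q\alpha_z)&z\text{ light}.\end{cases}$$

The estimate $\hat p$ is $\tilde p(W)$ computed with $\hat\beta$. Only stored causes contribute to it. Formula (1) has no subtractions, so floating point numbers with $O(n\log n+\log q)$ digits evaluate it with error $\epsilon$.

**The variance.** The rows of $\hat\beta$ are independent and unbiased, so $\mathbb E\hat p=\tilde p(W)$. Put $v_{wz}=\beta(w|z)/(q\alpha_z)$ for light $z$, and $v_{wz}=0$ for heavy $z$. The second moments of the multinomial distribution give

$$\mathbb E[\hat\beta(w|z)\hat\beta(w|z')]\le\beta(w|z)\beta(w|z')+1_{z=z'}\,v_{wz}.$$

Now $\hat p$ is a polynomial in $\hat\beta$ with nonnegative coefficients. Insert this bound for each row into $\mathbb E\hat p^2$, and let $L$ be the set of rows in which the second summand is chosen:

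$$\mathbb E\hat p^2\le\sum_{L\subseteq W}\ \sum_{f:L\to Z}\ \prod_{w\in L}v_{w,f(w)}\cdot\Big(\mathbb E\Big[\prod_{w\in L}g_{f(w)}\prod_{w\notin L}Y_w\Big]\Big)^2.$$

Only maps $f$ into the light causes contribute. With $j_z=|f^{-1}(z)|$, the inner expectation is $\tilde p_{\alpha+j}(W\setminus L)\prod_z(\alpha_z)_{j_z}$.

By (2) and the second inequality in (5), increasing the parameter of a light cause by 1 multiplies $\max_I\tilde p(I)$ by at most $\sum_is_z^i\le2$. This holds whatever the current parameters are. For the original parameters the maximum is $\tilde p(W)$. So the inner expectation is at most $\tilde p(W)\prod_z2^{j_z}(\alpha_z)_{j_z}$.

For given $(j_z)$, the sum of $\prod v_{w,f(w)}$ over all $L$ and $f$ is at most $\prod_z(\sum_wv_{wz})^{j_z}/j_z!$. Therefore

$$\frac{\mathbb E\hat p^2}{\tilde p(W)^2}\le\prod_{z\text{ light}}\ \sum_{j=0}^nF_{z,j},\qquad F_{z,j}=\frac{(\alpha_z)_j^2}{j!}\Big(\frac{4s_z}{q\alpha_z}\Big)^j.$$

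By Cauchy–Schwarz, $(\alpha_z+j)^2\le(j+1)(\alpha_z^2+j)$. Using $\alpha_zs_z\le n$ and $s_z\le1/2$, we get for $j<n$

$$F_{z,j+1}\le\Big(\frac{4n}q+\frac{2n}{qa}\Big)F_{z,j}\le\frac12F_{z,j}.$$

So the sum over $j$ is at most $1+2F_{z,1}=1+8\alpha_zs_z/q$. The product is then at most $e^{8n/q}\le1+\epsilon^2/3$. Chebyshev's inequality finishes the proof, after replacing $\epsilon$ by $\epsilon/3$ to allow for rounding.

**b)** Let $k=\lfloor n/3\rfloor$, $M=\min\{m-2,\lfloor k/(1000a)\rfloor\}$ and $t=aM$. Since $M\le e^{k/8}$, we can give $M$ causes $z$ different code words $\omega_z$.

There are observations $u_{i,0},u_{i,1},w_i$ for $1\le i\le k$. Alice holds $kM$ bits $x_{iz}$. She sets $\alpha_z=a$ and

$$\beta(u_{i,\omega_z(i)}|z)=1,\qquad\beta(w_i|z)=x_{iz},$$

with all other entries 0. Let $J_z=\{u_{i,\omega_z(i)}:i\le k\}$.

The likelihood of $J_z$ under a mixture $\theta$ lies between $\theta_z^k$ and $(\theta_z+\frac34(1-\theta_z))^k$, by the inequality of arithmetic and geometric means. Where $\theta_z\le0.8$ it is at most $0.95^k$. The series for $(1-X)^{-t}$ at $X=0.99$ shows $(t)_k\le k!\,0.99^{-k}100^t$. So the prior mean of the likelihood is at least

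$$\frac{(a)_k}{(t)_k}\ge\frac ak\,0.99^k\,100^{-k/1000}\ge0.96^k$$

for large $n$. Thus $\theta_z>0.8$ with probability $1-o(1)$ under the posterior given $J_z$. It follows that

$$\frac{\tilde p(J_z\cup\{w_i\})}{(t+k)\,\tilde p(J_z)}=\mathbb E\Big[\sum_{z'}x_{iz'}\theta_{z'}\,\Big|\,J_z\Big]\ \begin{cases}\ge0.8-o(1)&\text{if }x_{iz}=1,\\ \le0.2+o(1)&\text{if }x_{iz}=0.\end{cases}\tag{6}$$

The denominator does not depend on $x$. Bob obtains the numerator from Lemma 2, and so solves Index on $kM$ bits. ∎

## C Proof of Theorem 2

Write

$$\gamma_k(j)=\binom nj\Big/\binom kj=\prod_{i=0}^{j-1}\frac{n-i}{k-i}.$$

The factors are nondecreasing in $i$ and lie in $[1,n]$. So $\gamma_k$ is nondecreasing and log-convex, and $\gamma_k(j+1)\le n\gamma_k(j)$.

**a) Allowed changes.** We write $\preceq$ for inequality in every coefficient, modulo the squares of the variables. Let $\Delta_J$ be the coefficient of $X^J$ in $e^{C/n}-1$, so that $\Delta_J\ge c_J/n$. Suppose a change of the parameters satisfies

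$$|\hat c_J-c_J|\le\eta\Delta_J\quad\text{for all }J,\tag{7}$$

where $\eta\le1/2$. A partition has at most $n$ parts, so $Ce^C\preceq ne^C$. Hence $f(C)e^C\preceq f(n)e^C$ for every power series $f$ with nonnegative coefficients. The coefficients of $e^{\hat C}-e^C$ are therefore bounded in absolute value by those of

$$\big(\exp(\eta(e^{C/n}-1))-1\big)e^C\preceq(e^{\eta(e-1)}-1)\,e^C\preceq4\eta\,e^C.$$

So (7) preserves every $\tilde p(I)$ within a factor $1\pm4\eta$.

**Essential causes.** Let $\lambda=\eta^2/(8n^2)$. Call $z$ *essential* if $c_J(z)>\lambda\Delta_J$ for some $J$. We claim that at most $M_0=\lceil2n^4\Psi(a)/\lambda\rceil$ causes are essential.

Fix $k=|J|$, and let $r$ attain the minimum for this $k$ in the definition of $\Psi$. Write $k=k_1+\dots+k_r$, with each $k_i$ equal to $\lfloor k/r\rfloor$ or $\lceil k/r\rceil$. Put $\rho_z(K)=c_K(z)/c_K$, again with $0/0=0$.

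Let $(K_1,\dots,K_r)$ be a uniformly random ordered partition of $J$ with these sizes. There are $k!/\prod k_i!$ of them. If $c_J(z)>0$, the term $(C/n)^r/r!$ gives

$$\Delta_J\ge\frac{k!\,\alpha_z^r\beta_J(z)}{n^r\,r!\prod_ik_i}\ \mathbb E\prod_i\frac1{\rho_z(K_i)}\ \ge\ \frac{n^{-3r}a^{r-1}c_J(z)}{\prod_i\mathbb E\rho_z(K_i)}.$$

The second step uses Jensen's inequality, first for $\exp$ and then for $\log$.

So if $J$ makes $z$ essential, then $\mathbb E\rho_z(K_i)>\lambda n^{-3}a^{1-1/r}$ for some $i$. This implies

$$\sum_{K\subseteq W,\ |K|=k_i}\rho_z(K)>\binom k{k_i}\lambda n^{-3}a^{1-1/r}.$$

Summed over all $z$, the left side is at most $\binom n{k_i}$. There are at most two values of $k_i$, so at most $2n^3\lambda^{-1}a^{1/r-1}\gamma_k(\lceil k/r\rceil)$ causes are essential through a $k$-set. Summing over $k$ proves the claim.

**Thinning.** For each inessential cause toss a fair coin, and either delete the cause or double its parameter. Then $\hat c_J-c_J$ is a sum of terms $\pm c_J(z)$ whose squares add up to at most $\lambda\Delta_Jc_J\le\lambda n\Delta_J^2$. By Hoeffding's inequality, (7) fails with probability at most $2^n\cdot2e^{-4n}<1/2$.

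So some outcome satisfies (7) and deletes at least half of the inessential causes. We find it by trying all outcomes, which needs space linear in the length of the list and polynomial in $n$ and $B$. A list of at least $2M_0$ causes loses at least a quarter of its members, and all parameters remain at least $a$.

**One pass.** Cut the input into lists of $2M_0$ causes, which have level 0. Whenever two lists have the same level, join them, thin the result at most three times until it has at most $2M_0$ causes, and give it the next level. There are at most $B$ levels, and we keep at most one list on each.

The first thinning steps of all joins on a given level act on disjoint sets of causes. Since

$$(e^{C_1/n}-1)+(e^{C_2/n}-1)\preceq e^{(C_1+C_2)/n}-1,$$

together they form a single change of the whole model that satisfies (7). The same is true for the second and for the third steps. So the union of the final lists arises from the input by at most $3B$ such changes. Take $\eta=\epsilon/(24B)$.

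**b)** Let $k$ attain the maximum in $\Psi=\Psi(a)$, and let $M=\lfloor\Psi/(100n^3)\rfloor$. We may assume $M\ge1$. Choose $M$ independent uniform $k$-sets $J_z\subseteq W$. Let cause $z$ have parameter $a$, and let $\beta(\cdot|z)$ be the indicator of $J_z$. Write $\tilde p_{-z}$ for $\tilde p$ without cause $z$.

By the product in (1), $\tilde p_{-z}(J_z)$ is a sum over the partitions of $J_z$ with the parts assigned to distinct causes. A part $K$ has weight $(a)_{|K|}\le an(|K|-1)!$ if its cause contains it, and weight 0 otherwise. A given cause contains $K$ with probability $1/\gamma_k(|K|)$.

For a partition $\pi$ with $r$ parts, log-convexity gives

$$\prod_{K\in\pi}\gamma_k(|K|)\ge\big(\gamma_k(\lceil k/r\rceil)/n\big)^r\ge a^{r-1}(\Psi/n)^r.$$

Since $\sum_\pi\prod_{K\in\pi}(|K|-1)!=k!$, we obtain

$$\mathbb E\,\tilde p_{-z}(J_z)\le a\sum_\pi\Big(\frac{n^2M}\Psi\Big)^{|\pi|}\prod_{K\in\pi}(|K|-1)!\le\frac{a\,k!}{100n}\le\frac{(a)_k}{100}.$$

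By Markov's inequality, there is a choice of the sets for which at least half of the causes satisfy $\tilde p_{-z}(J_z)\le(a)_k/5$. Keep only these causes.

Alice has one bit $x_z$ for each of them and multiplies $\beta(\cdot|z)$ by it. Then $\tilde p(J_z)\ge(a)_k$ if $x_z=1$, and $\tilde p(J_z)\le(a)_k/5$ if $x_z=0$. With Lemma 2, Bob solves Index. ∎

## D Proof of Corollary 3

Taking $r=k$ shows $\Psi(a)\le n/a$. For $k=\lceil n/e\rceil$ and every $r$ we have $\gamma_k(\lceil k/r\rceil)^r\ge(n/k)^k=\Omega(e^{n/e})$. So $\Psi(a)=\Omega(1/a)$ if $c\le e^{1/e}$.

For $2\le r\le k$ we have

$$\gamma_k(\lceil k/r\rceil)\le n\Big(\frac n{k-k/r}\Big)^{k/r}\le n\Big(\frac{e^{1/e}}{1-1/r}\Big)^{n/r}.$$

If $c>e^{1/e}$, fix $r$ with $e^{1/e}/(1-1/r)<c$. Then all $k\ge r$ contribute exponentially less than $1/a$. The remaining $k$ contribute at most $\binom nk\le n^r$.

For the last claim, the term $r=1$ shows that $\Psi=2^{n-o(n)}$ forces $k\sim n/2$. For such $k$ let $f$ be the piecewise linear interpolation of $\log\gamma_k$, so that $f(k)=n\log2-o(n)$. The condition is then that, uniformly in $r\ge2$,

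$$n\log c\ge\frac{f(k)-f(k/r)}{1-1/r}-o(n).$$

By convexity the fraction is largest at $r=2$. There Stirling's formula gives $n\log(3\sqrt3/2)+o(n)$. ∎

## E Proof of Lemma 4

Use normalized units. By (5) and $\tau\le1/2$,

$$H:=\sum_Jh_J\le\sum_{z\text{ light}}\alpha_z\sum_{j>k}\frac{s_z^j}j\le\frac{n\tau^k}{2(1-\tau)}\le\delta.$$

All $c_J-h_J$ are nonnegative, and they equal 1 for singletons. So $P$ is monotone in $I$.

Insert $c_J=(c_J-h_J)+h_J$ into (1). This gives

$$\tilde p(I)=\sum_{r\ge0}\frac1{r!}\sum_{J_1,\dots,J_r}h_{J_1}\cdots h_{J_r}\,P\big(I\setminus(J_1\cup\dots\cup J_r)\big),$$

where the $J_i$ are disjoint nonempty subsets of $I$. The term for $r$ lies between 0 and $P(I)H^r/r!$. The two claims now follow from $e^{-H}\ge1-H$ and $e^H-1-H\le H^2$. ∎

## F Proof of Lemma 5

We may assume $\delta=(n^5aN)^{-k}$. Write $W=V\cup\{w_A,w_B\}$ with $|V|=n-2$. For a real vector $x$ indexed by the $k$-subsets of $V$, and for $K\subseteq V$ with $|K|\le k$, put

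$$x^*_K=(-1)^{k-|K|}\sum_{J\supseteq K}x_J.$$

Then $|x^*_K|\le\|x\|_1$. By inclusion–exclusion,

$$\sum_{K\supseteq I}x^*_K=\begin{cases}x_I&|I|=k,\\0&\text{otherwise.}\end{cases}\tag{8}$$

Alice holds $x\in\{0,1\}^N$. She creates one cause with parameter $a$ for each such $K$. It has $\beta=1$ on $K$, $\beta(w_A|K)=u_K:=N+x^*_K\in[0,2N]$, and $\beta=0$ elsewhere. The number $D$ of her causes satisfies $D\le(k+1)N\le nN/2$. Her input affects only the row $w_A$.

**One pass.** For $|J|=k$, formulas (2) and (8) give

$$\tilde p(J\cup\{w_A\})=a\sum_{I\subseteq J}|I|!\,\tilde p(J\setminus I)\sum_{K\supseteq I}u_K=\text{(a known number)}+a\,k!\,x_J.$$

By (4), together with $aN\ge1$ and $N\le n^k$, this value is at most

$$2N(aD)_{k+1}\le a\,nN^2(naN)^k\le a(n^4aN)^k.$$

Bob applies Lemma 2 with $\eta=\delta$ and learns it with relative error at most $3\delta$. The absolute error is then at most $3a/n<a/2$. So he finds $x_J$ and solves Index.

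**Several passes.** Bob holds $y\in\{0,1\}^N$. Let $A$ be the Kneser matrix and $y'=A^{-1}y$. Then $\|y'\|_1\le\sqrt N\,\|y'\|_2\le N$. He creates a second family of $D$ causes in the same way as Alice, with $w_B$ in place of $w_A$ and with $v_K=N+(y')^*_K$ in place of $u_K$. Multiplying his row by a known integer at most $2^{n^2}$ clears its denominators.

Applying (2) twice gives

$$\tilde p(W)=a^2\sum_{\substack{I,I'\subseteq V\\ I\cap I'=\emptyset}}|I|!\,|I'|!\ \tilde p\big(V\setminus(I\cup I')\big)\Big(\sum_{K\supseteq I}u_K\Big)\Big(\sum_{K\supseteq I'}v_K\Big).$$

On subsets of $V$, the function $\tilde p$ is positive, independent of $x$ and $y$, and depends only on the size of the set. Let $Q$ be its value at size $n-2-2k$. By (8) and this symmetry,

$$\tilde p(W)=\text{(a number known to Bob)}+\text{(a known number)}\cdot\sum_Jx_J+a^2k!^2Q\ x^TAy'.$$

Here $x^TAy'=x\cdot y$. On the other hand, (4) gives

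$$\tilde p(W)\le(2N)^2(2aD+n)^{2k+2}Q\le16n^2N^4a^2(2naN)^{2k}Q\le a^2Q\,(8n^4aN)^{2k}.$$

So a relative error $\delta^2$ is an absolute error of at most $a^2Q(8/n)^{2k}<a^2Q/2$. If Alice also sends $\sum_Jx_J$, which takes $O(\log N)$ bits, then Bob finds $x\cdot y$. This solves Disjointness. ∎

## G Proof of Lemma 6

Let $k=\lfloor n/5\rfloor$, $R=32k$ and $M=1/a\le e^{k/8}$. Take code words $\omega_1,\dots,\omega_M$. For each $i\le k$ there are five observations $u_{i,0},u_{i,1},v_{i,0},v_{i,1},o_i$. Alice holds $x\in\{0,1\}^M$ and Bob holds $y\in\{0,1\}^M$. All causes have parameter $a$:

- Alice's cause $j$ has $\beta=x_j$ on all $u_{i,\omega_j(i)}$.
- Bob's cause $j$ has $\beta=y_j$ on all $v_{i,\omega_j(i)}$.
- For each $i$ and each $s\in\{0,1\}$, a fixed cause has $\beta=R$ on $u_{i,s}$ and $v_{i,s}$, and $\beta=1$ on $o_i$.

All other entries are 0. Let $g_j$ and $g'_j$ be the Gamma variables of Alice's and Bob's causes. Let $U_{i,s}$ and $V_{i,s}$ be their contributions to $Y_{u_{i,s}}$ and $Y_{v_{i,s}}$. The sums $U=U_{i,0}+U_{i,1}$ and $V=V_{i,0}+V_{i,1}$ do not depend on $i$.

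Integrating out the fixed causes gives $\tilde p(W)=\mathbb E\prod_iG_i$. Omitting the index $i$, we have $G=H_0F_1+H_1F_0$ with

$$F_s=U_sV_s+aR(U_s+V_s)+(a)_2R^2,$$

$$H_s=aU_sV_s+(a)_2R(U_s+V_s)+(a)_3R^2.$$

With $\kappa=(a)_3R^2$ we have $\kappa\le H_s\le\kappa e^{(U+V)/R}$. Since $a\le n^{-3}$, both $aR$ and $2(a)_2R^2$ are at most $3/4$ for large $n$. So, with $E_i=U_{i,0}V_{i,0}+U_{i,1}V_{i,1}$,

$$\kappa E_i\le G_i\le\kappa e^{(U+V)/R}\big(E_i+\tfrac34(U+V+1)\big).$$

**If $x_j=y_j=1$ for some $j$**, then $E_i\ge g_jg'_j$ for all $i$. Hence

$$\tilde p(W)\ge\kappa^k(a)_k^2\ge\kappa^ka^2k!^2/k^2.$$

**If $x\cdot y=0$**, the code property gives $\frac1k\sum_iE_i\le\frac34UV$. By the inequality of arithmetic and geometric means,

$$\prod_iG_i\le(3\kappa/4)^k\,e^{U/32}(U+1)^k\,e^{V/32}(V+1)^k.$$

The variables $U$ and $V$ are independent Gamma variables of shape at most $aM=1$, or zero. So they are stochastically smaller than a standard exponential variable, and

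$$\mathbb E\,e^{U/32}(U+1)^k\le\int_0^\infty e^{-31u/32}(u+1)^k\,du\le3\,(32/31)^k\,k!.$$

Since $\frac34(32/31)^2<0.8$, we get $\tilde p(W)\le9\kappa^k\,0.8^k\,k!^2$.

The two cases differ by a factor of at least $a^2\,1.25^k/(9k^2)$, which exceeds $2^{n/25}$ for large $n$. So the approximation solves Disjointness on $M$ bits. ∎

## H Proof of Theorems 1', 2' and 3'

It remains to prove the lower bounds. A *probe* for $w$ is a last cause $z^*$ with parameter $a$, with $\beta(w|z^*)=\sigma>0$, and with $\beta=0$ elsewhere. Let $\rho=\tilde p(W)/\tilde p(W\setminus\{w\})$ be computed without the probe. By (3),

$$\frac{|\alpha|+n}a\ \mathbb E[\theta_{z^*}|\,W]=\frac{\rho+(a+1)\sigma}{\rho+a\sigma}=1+f,\qquad f=\frac1{\rho/\sigma+a}.\tag{9}$$

**Theorem 1'.** In appendix B, Bob appends the cause of Lemma 2 for $I=J_z\cup\{w_i\}$, with $\eta=1/1000$. He then appends a probe for $w_i$ with $\sigma=t+k$.

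Apply Lemma 2 to both $W$ and $W\setminus\{w_i\}$. By (6), we have $\rho/\sigma\ge0.79$ if $x_{iz}=1$, and $\rho/\sigma\le0.21$ if $x_{iz}=0$. For every $a\le1$ the resulting values of (9) differ by a factor above $1.17$. So error $1/20$ separates them.

**Theorem 2'.** In appendix C, Alice's causes have total weight $t\le aM\le1/(100n^2)$, because $\Psi\le n/a$. Bob appends the cause of Lemma 2 for $I=J_z$. He then appends a last cause $z^*$ with parameter $a$ and with $\beta$ the indicator of $J_z$.

We take $R$ large enough for Lemma 2 to apply, with $\eta=1/1000$, to both the numerator and the denominator of (3). Up to a known factor and this error, the Bayesian estimate is then

$$E=\mathbb E\Big[g_{z^*}\prod_{w\in J_z}Y_w\Big]\Big/\tilde p(J_z),$$

computed with Alice's causes and $z^*$.

If $x_z=1$, then $z$ and $z^*$ are interchangeable, so $E\le(t+a+k)/2\le0.51k$.

If $x_z=0$, sort the terms of $\tilde p(J_z)$ by the number $j$ of observations assigned to $z^*$. By (4),

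$$\tilde p(J_z)\le\frac{(a)_k}5+(a)_k+\sum_{j=1}^{k-1}\binom kj(a)_j(t)_{k-j}\le(1.2+tk^2)\,(a)_k.$$

Here we used $(a)_j\le(a)_k(j-1)!/(k-1)!$ and $(t)_{k-j}\le t\,(k-j)!$. The numerator of $E$ is at least $(a)_{k+1}\ge k(a)_k$, so $E\ge0.8k$. Again Bob solves Index.

**Theorem 3'.** We turn an algorithm for the Bayesian estimate into one for $p$. For each $j\le n$ and each power of two $\sigma\in[2^{-2B-2},2^{3B}]$, run it on the first $j$ observations, with a probe of strength $\sigma$ for $w_j$. These runs take place in parallel. Taking medians of $O(\log(nB))$ copies makes them all correct with probability at least $2/3$.

If $p>0$, then $\rho_j=\tilde p(\{w_1,\dots,w_j\})/\tilde p(\{w_1,\dots,w_{j-1}\})$ lies in $[2^{-2B},2^{3B}]$. So one of the $\sigma$ lies in $(\rho_j/4,\rho_j/2]$, and it gives $f\in[1/5,1/2]$ in (9). For small $\epsilon$ we can therefore find a $\sigma$ whose estimate of $f$ lies in $[1/8,2/3]$. Any such $\sigma$ yields $\rho_j=\sigma(1/f-a)$ with relative error $O(\epsilon)$.

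This gives $\tilde p(W)=\prod_j\rho_j$ within a factor $e^{O(n\epsilon)}$. The hard instances have $p>0$ and $B=O(n^2)$, so the memory grows by a factor $n^{O(1)}$.

If $\epsilon\le n^{-2}$, apply Theorem 3 with error $O(n\epsilon)$. This changes $\Phi$ by a factor of at most $O(n)$.

If $\epsilon>n^{-2}$, both values of $\Phi$ are at most $n^2/a$. For $\epsilon$ below an absolute constant we have $e^{O(n\epsilon)}\le2^{n/100}$. So Lemma 6 gives the claim for $a\le n^{-3}$, and for larger $a$ it is trivial. ∎
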